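# How Long Must Agents Wait When Communication Noise Is Their Only Source of Privacy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the time needed for differentially private formation control without injected noise. Single-integrator agents communicate over a tree of Gaussian links whose variance may grow with distance. They use arbitrary deterministic controllers and stay in a bounded workspace, and an eavesdropper reads every received signal. The budget $\epsilon$ is fixed, and the target error is fixed strictly between that of the best $\epsilon$-private mechanism and that of ignoring the references. As $\delta\to0$, the optimal settling time under $(\epsilon,\delta)$-differential privacy is shown to be $\Theta(\ln^2(1/\delta))$ on every tree with at least three agents. Two agents can be faster by a factor of order $(\ln\ln(1/\delta))^2$, because one can cancel the other's privacy loss through the Hilbert matrix. This saving is optimal when the noise does not depend on distance.

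## 1. Introduction

Agents that exchange positions to build a formation also disclose its shape to a listener. Differential privacy (DP) quantifies such disclosure (Dwork et al., 2006). Private consensus and formation controllers usually obtain it by adding noise (Nozari et al., 2017; Hawkins and Hale, 2020).

Channel noise can take the place of added noise in wireless learning (Liu and Simeone, 2020). Ma et al. (2026a) brought this idea to formation control, using distance-dependent Gaussian noise and an LQR law with decaying weights $c(t)$. Ma et al. (2026b) treated a richer channel and private cost ratios. Both papers give sufficient conditions for one family of controllers. In the first, holding the privacy bound at a fixed $\epsilon$ forces $\sum_t c(t)\to0$ as $\delta\to0$. This raises two questions: can another controller keep its accuracy as $\delta\to0$, and how much time must it spend?

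This work answers these questions in the channel model of Ma et al. (2026a), with the added requirement of a bounded workspace. Let $L=\ln(1/\delta)$. Any error above that of the best $\epsilon$-DP mechanism remains attainable. With three or more agents, however, every fixed nontrivial accuracy takes $\Theta(L^2)$ steps. Equivalently, the smallest $\delta$ attainable with settling time $T$ is $\exp(-\Theta(\sqrt T))$. With two agents, $O(L^2/\ln^2L)$ steps suffice. This is tight for distance-independent noise, and tight up to a factor $L^{o(1)}$ in general. The lower bounds cover all nonlinear controllers with memory. They exploit the fact that a sender does not know what its neighbour received.

Several tools are borrowed. The stopping rule is a privacy filter (Rogers et al., 2016) acting on the realised loss, as in Taylor et al. (2026). Producing a mixture through a posterior-mean drift is the innovations idea of Kailath (1969). The two-agent logarithm is that of triangular truncation (Kwapień and Pełczyński, 1970). Limits of noisy feedback under almost-sure power constraints were studied for error exponents by Kim et al. (2011). No earlier lower bound on settling time appears to be known for this problem.

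**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|w\|_I^2=\sum_{t\in I}\|w(t)\|^2$, and $\mathbf e_1$ is the first unit vector. TV, KL and $\chi^2$ are the usual divergences. The Hellinger metric is given by $\mathsf H^2(p,q)=1-\int\sqrt{pq}$. It satisfies $\mathsf H^2\le\mathrm{TV}\le\sqrt2\,\mathsf H$ and $\mathsf H^2\le\chi^2$. Positive constants $c,C$ may depend on all fixed data, but not on $\delta$ or on time. In the lower bounds they do not depend on the controller. Throughout, $L$ is sufficiently large.

## 2. Preliminaries and Problem Statement

### 2.1 Multi-agent Systems

Consider $N\ge2$ agents with public initial states and dynamics
$$x_i(t+1)=x_i(t)+u_i(t)\in\mathbb R^n .$$
Each edge of the communication graph carries a private reference $d_{ij}=-d_{ji}\in[-R,R]^n$, known to its two endpoints. The tracking error is $\xi_{ij}=x_i-x_j-d_{ij}$.

**Assumption 1.** The graph is a tree.

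**Assumption 2.** The states stay in the ball $\|x\|\le A$, whatever signals are received. Here $A\ge N\sqrt nR$, so that every formation fits.

There are no speed or collision constraints.

### 2.2 Communication Noise Model

From each neighbour $j\in\mathcal N_i$, agent $i$ receives
$$y_{ij}(t)\sim\mathcal N\big(x_j(t),v_{ij}(t)\mathbf I\big),\qquad v_{ij}(t)=r_i+\sigma_{ij}\|x_i(t)-x_j(t)\|^2,\tag{1}$$
where $r_i>0$ and $\sigma_{ij}\ge0$. Given the past, the directed links are independent. Lengths are scaled so that $\min_ir_i=1$. Then $1\le v_{ij}\le\bar v$ for a constant $\bar v$.

**Lemma 1.** Suppose each agent holds $O(L)$ bits. All these strings can be delivered to all agents in $O(L)$ steps, with probability at most $e^{-2L}$ of any decoding error.

*Proof.* Place a sender at $\pm A\mathbf e_1$ and all other agents at the origin. The sign of a neighbour's first received coordinate defines a binary symmetric channel of positive capacity. Below capacity, there are codes whose maximal error probability is exponentially small in their length (Gallager, 1968, Chapter 5). Relay the strings one link at a time with such codes of length $CL$. ∎

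### 2.3 Differential Privacy

**Definition 1.** A controller is *admissible* if it satisfies Assumption 2 and each $u_i(t)$ is a Borel function of $(d_{ij})_{j\in\mathcal N_i}$ and $(y_{ij}(s))_{j\in\mathcal N_i,\,s\le t}$.

Thus agents have no random generator and no measurement of each other besides (1).

**Definition 2.** Databases $D=(d_{ij})$ and $D'$ are *adjacent* if they differ on one edge only, by at most $\theta$ in $\ell_1$-norm. Let $P_D$ be the law of all signals received at all times. A controller is *$(\epsilon,\delta)$-DP* if $P_D(F)\le e^\epsilon P_{D'}(F)+\delta$ for all adjacent $D,D'$ and all events $F$.

Let $\mu_*$ be the infimum of $\sup_d\mathbb E\|\mathcal M(d)-d\|^2$ over $(\epsilon,0)$-DP mechanisms $\mathcal M$ on $[-R,R]^n$ with the same adjacency. The Laplace mechanism gives $\mu_*\le2n\theta^2/\epsilon^2$. At the other extreme, gathering at the origin gives error $nR^2$ and reveals nothing.

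**Lemma 2.** Let $\mu>\mu_*$. There exist $\epsilon_0\in(0,\epsilon)$, points $z_1,\dots,z_J\in[-R,R]^n$, a finite set $\mathcal P$ of strictly positive probability vectors, and a Borel map $d\mapsto p^d\in\mathcal P$ such that
$$p^d_\nu\le e^{\epsilon_0}p^{d'}_\nu\ \text{ for adjacent }d,d',\qquad \sup_d\sum_\nu p^d_\nu\|z_\nu-d\|^2<\mu .$$

*Proof.* Take a mechanism with error below $\mu$, project its output onto the cube, and round it to a fine grid of $J$ points. Mix it with the uniform law, with a small weight $w$. Adjacent output vectors then satisfy $p_\nu\le e^\epsilon p'_\nu-(e^\epsilon-1)w/J$, so their ratios are uniformly below $e^\epsilon$. All entries are at least $w/J$. Rounding the vectors to a fine finite net therefore preserves both strict inequalities. ∎

### 2.4 Problem Statement

**Problem 1.** Fix $\epsilon>0$ and $\mu\in(\mu_*,nR^2)$. Find the least $T=T^*(\delta)$ for which some admissible $(\epsilon,\delta)$-DP controller satisfies $\mathbb E_D\|\xi_{ij}(t)\|^2\le\mu$ for every $D$, every edge and every $t\ge T$.

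The two-agent construction uses Hilbert's inequality.

**Lemma 3** (Hardy et al., 1952). The $q\times q$ matrix with $U_{st}=1/(s-t)$ for $s\ne t$ and $U_{ss}=0$ has $\|U\|\le\pi$.

Its lower and upper triangular parts are written $U^-$ and $U^+$. Row and column sums give $\|U^-\|\le1+\ln q$.

## 3. Main Results

**Theorem 1.** Under Assumptions 1 and 2, the solution of Problem 1 satisfies the following as $\delta\to0$.

1. If $N\ge3$, then $T^*(\delta)=\Theta(L^2)$.
2. If $N=2$ and $\sigma_{12}=\sigma_{21}=0$, then $T^*(\delta)=\Theta(L^2/\ln^2L)$.
3. If $N=2$ and $\sigma_{12},\sigma_{21}\ge0$ are arbitrary, then $L^2e^{-C\sqrt{\ln L}}\le T^*(\delta)\le CL^2/\ln^2L$.

The upper bounds are proved in Sections 3.1–3.3 and the lower bounds in Section 3.4.

### 3.1 Differentially Private Cooperative Control Algorithm

Take the objects of Lemma 2 and set $\eta=(\epsilon-\epsilon_0)/4$. Let $\varphi_u$ be the density of the signals received in one step when a designated agent $i$ is at $u\mathbf e_1$ and all others are at the origin. By (1), for $|u|\le A$,
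$$\ln\frac{\varphi_u(y)}{\varphi_0(y)}=u\sum_{j\in\mathcal N_i}\frac{\mathbf e_1^\top y_{ji}}{r_j}+O\big(u^2(1+\|y\|^2)\big).\tag{2}$$

The conditional mean of $\exp(\|y(t)\|^2/(4\bar v))$ given the past is bounded. Hence there is a constant $C_0$ such that the signals of any admissible routine of at most $2L$ steps lie in
$$\mathcal Y=\{y:\|y\|^2\le C_0L\}$$
with probability at least $1-e^{-2L}$.

**Definition 3.** A *probe of strength $h$* is a routine of fixed length at most $2L$, run by the endpoints of an edge with a common number $b\in[1,J]$. The other agents rest at the origin. The density $\Pi_b$ of all signals received during the routine must satisfy the following conditions.

* **(P1)** $|\ln\Pi_b(y)-\ln\Pi_{b'}(y)|\le\eta$ for all $b,b'$ and all $y\in\mathcal Y$.
* **(P2)** Each agent can compute $O(L)$ bits from its received signals alone. Together these bits determine a function $\ell$ with $\sup_b|\ell(b)-\ln(\Pi_b(y)/\Pi_1(y))|\le L^{-3}$ whenever $y\in\mathcal Y$.
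* **(P3)** Up to reordering of the steps, $\Pi_b$ is within $L^{-3}$ in TV of $\Pi^\circ\otimes\bigotimes_t\varphi_{ba_t}$. Here the law $\Pi^\circ$ and the numbers $a_t$ do not depend on $b$, and $\sum_ta_t^2=h$.

**Lemma 4.** Every tree admits probes with $h=\Theta(1/L)$. For $N=2$ there is a probe with $h=\Theta(\ln^2L/L)$.

*Proof.* Let $\kappa\in(0,1)$ be a small constant. For the first claim, one endpoint visits $b\kappa L^{-1/2}\mathbf e_1$ for one step. On $\mathcal Y$, the right side of (2) is $O(\kappa)$, which gives (P1). Rounding the received coordinates to $O(\ln L)$ bits gives (P2). Property (P3) holds exactly.

For $N=2$, put $q=\lfloor\sqrt L\rfloor$ and $\zeta=1/\ln L$. The agents take $q$ turns each, alternately, starting with agent 2. A turn lasts $q$ steps. During a turn, the speaker holds a position on the first axis and the listener rests at the origin.

Let $f_s$ be the average first coordinate received by agent 1 during turn $s$ of agent 2. Let $g_s$ be the corresponding average received by agent 2 during turn $s$ of agent 1. Set $\bar f_s=A$ if $|f_s-A|\le\zeta$, and $\bar f_s=f_s$ otherwise. Let $\tau$ be the first $s$ with $|g_s|>\zeta$, or $q+1$ if there is none. The positions, clipped to $[-A,A]$, are
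$$\text{agent 1, turn }s:\quad \frac{b\kappa r_2}{L}\sum_{t<s}\frac{\bar f_t}{s-t},$$
$$\text{agent 2, turn }t:\quad A\ \text{ if }t\le\tau,\qquad \frac{b\kappa r_1}{L}\sum_{\tau\le s<t}\frac{g_s}{s-t}\ \text{ if }t>\tau .$$
These rules are causal and local. Agent 2 holds a beacon until it hears something unusual, and then starts to cancel the privacy loss.

*(P1).* Write $g=g_{<\tau}+g_{\ge\tau}$ by splitting the coordinates at $\tau$. On $\mathcal Y$,
$$\|f\|,\|g\|=O(\sqrt q),\qquad \|\bar f-f\|,\|g_{<\tau}\|\le\zeta\sqrt q .$$
By Cauchy–Schwarz, each position that depends on $b$ is $O(L^{-3/4})$, so no clipping occurs. Define $\Pi_0$ by the same rules with $b=0$. Summing (2) gives
$$\ln\frac{\Pi_b}{\Pi_0}=\frac{b\kappa q}{L}\Big[g^\top U^-\bar f+g_{\ge\tau}^\top U^+f\Big]+O(L^{-1/2}).$$
The bracket equals
$$g^\top U^-(\bar f-f)+g_{<\tau}^\top U^-f+g_{\ge\tau}^\top Uf .$$
The first two terms are $O(q\zeta\ln q)=O(q)$, and the third is $O(q)$ by Lemma 3. Thus $|\ln(\Pi_b/\Pi_0)|\le C\kappa+o(1)$, and (P1) holds for small $\kappa$.

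*(P2).* The ratio $\Pi_b/\Pi_1$ is determined by $\tau$ and $O(q)$ locally known numbers. These are $f$, $\bar f$, $g$, and the sum of squared signals on each link in each turn. On $\mathcal Y$ they are $O(L)$. For fixed $\tau$, the log-ratio is Lipschitz in them on this range, with a constant polynomial in $L$ and uniform in $b$. Hence $O(q\ln L)$ bits suffice.

*(P3).* Consider the nominal routine in which $\bar f\equiv A$ and $\tau=q+1$ are imposed. Driven by the same noise, it coincides with the probe unless some $|f_s-A|$ or $|g_s|$ exceeds $\zeta$. This has probability at most $4qe^{-cq\zeta^2}\le L^{-3}$. In the nominal routine, the turns of agent 2 do not depend on $b$, and
$$h=q\sum_{s=1}^q\Big(\frac{\kappa r_2A}{L}\sum_{t<s}\frac1{s-t}\Big)^2=\Theta\Big(\frac{\ln^2L}{L}\Big).\qquad∎$$

Fix one of these probes and put $K=\lceil S/h\rceil=O(L)$, where $S$ is a large constant.

**Algorithm 1.** Process the edges one after another. On an oriented edge with reference $d$, perform Steps 1–4 for $k=1,\dots,K$.

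1. For each $p\in\mathcal P$, all agents compute the mean $b_k(p)$ of $\nu\in\{1,\dots,J\}$ under weights proportional to $p_\nu\exp\sum_{s<k}\ell_s(\nu)$.
2. The endpoints run the probe with $b=b_k(p^d)$, producing signals $y_k$.
3. The strings of (P2) are exchanged by Lemma 1, so that all agents learn $\ell_k$.
4. All agents compute $Z_k(p)=\sum_{s\le k}\ell_s(b_s(p))$ for each $p\in\mathcal P$. If $Z_k(p^{d'})-Z_k(p^{d''})>\epsilon-2\eta$ for *some* adjacent pair $d',d''$, they rest at the origin for the remaining rounds of this edge.

The output for the edge is $z_{\hat\nu}$, where $\hat\nu$ is the first maximiser of $\sum_k\ell_k(\nu)$. Finally, the agents move to the formation defined by these outputs, with agent 1 at the origin, and remain there.

The algorithm takes $O(KL)=O(L/h)$ steps. It is analysed through the *ideal system*, in which the same signals are sent but each decoder is handed the correct string. By Lemma 1, the real and ideal systems can be coupled to agree except with probability $O(Le^{-2L})$.

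### 3.2 Convergence Analysis

**Lemma 5.** Let $w$ be a probability vector, $\bar b=\sum_\nu\nu w_\nu$ and $|b-\bar b|=O(L^{-2})$. Then, uniformly in $w$ and $b$,
$$\mathsf H^2\Big(\Pi_b,\sum_\nu w_\nu\Pi_\nu\Big)=o(h).$$
Moreover, $\mathsf H^2(\Pi_\nu,\Pi_{\nu'})\ge ch$ for $\nu\ne\nu'$.

*Proof.* Since $L^{-3}=o(h)$, the laws may be replaced by the products in (P3). Near zero, $\mathsf H^2(\varphi_u,\varphi_{u'})=\Theta((u-u')^2)$. The products therefore satisfy $\mathsf H^2(\Pi_b,\Pi_{b'})=\Theta(h(b-b')^2)$. This proves the second claim and reduces the first to $b=\bar b$.

The Gaussian integral $\Phi(u,u',z)=\int\varphi_u\varphi_{u'}/\varphi_z$ is smooth near zero, and equals $1$ when $u=z$ or $u'=z$. Hence, for a constant $\Phi_0$,
$$\Phi=1+(u-z)(u'-z)\big(\Phi_0+O(|u|+|u'|+|z|)\big).$$
Since $|a_t|\le\sqrt h$,
$$1+\chi^2\Big(\sum_\nu w_\nu\Pi_\nu\,\Big\|\,\Pi_{\bar b}\Big)=\sum_{\nu,\nu'}w_\nu w_{\nu'}\prod_t\Phi(\nu a_t,\nu'a_t,\bar ba_t)$$
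$$=1+\Phi_0h\Big(\sum_\nu w_\nu(\nu-\bar b)\Big)^2+O(h^{3/2}).$$
The middle term vanishes. ∎

**Theorem 2.** For a sufficiently large constant $S$, the states under Algorithm 1 are constant after $O(L/h)$ steps. From then on, $\mathbb E_D\|\xi_{ij}\|^2\le\mu$ for every $D$ and every edge.

*Proof.* Consider one edge in the ideal system, and put $\bar Q_p=\sum_\nu p_\nu\Pi_\nu^{\otimes K}$. Let $Q_p$ be the law of $(y_1,\dots,y_K)$ when the endpoints use $p$, with two modifications. Step 4 is ignored. After any $y_k\notin\mathcal Y$, the number $b$ is taken to be the exact posterior mean of $\nu$ under $\bar Q_p$.

By (P2), $b$ is then always within $O(KL^{-3})=O(L^{-2})$ of that posterior mean. Lemma 5 applies after every history, so
$$1-\mathsf H^2(Q_p,\bar Q_p)\ge(1-o(h))^K\to1 .$$
Let $M_k(p)$ be the density of $Q_p$ with respect to $\bar Q_p$ on the first $k$ rounds. It is a $\bar Q_p$-martingale with $\mathbb E|M_K(p)-1|\to0$. By Doob's inequality, $\max_k|M_k(p)-1|\to0$ in probability.

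The finitely many laws $\bar Q_p$ have uniformly bounded densities with respect to each other. Under each of them, with probability $1-o(1)$, all $y_k$ lie in $\mathcal Y$ and $|\ln M_k(p)|\le\eta/2$ for all $k$ and $p$. By Lemma 2, mixtures belonging to adjacent references have log-ratio at most $\epsilon_0$ on any number of rounds. On this event, therefore,
$$Z_k(p^{d'})-Z_k(p^{d''})\le\epsilon_0+\eta+2KL^{-3}<\epsilon-2\eta ,$$
and neither modification has any effect. It follows that the actual probe signals are within $o(1)$ of $\bar Q_{p^d}$ in TV.

Now work under $\Pi_\nu^{\otimes K}$. If all $y_k\in\mathcal Y$ and $\hat\nu\ne\nu$, then $\prod_k\Pi_{\nu'}(y_k)/\Pi_\nu(y_k)\ge1/4$ for some $\nu'\neq\nu$. Markov's inequality for the square root bounds this probability by $2J(1-ch)^K\le2Je^{-cS}$. Thus the law of $\hat\nu$ is within $2Je^{-cS}+o(1)$ of $p^d$, uniformly in $d$. Since all errors are bounded, the strict inequality in Lemma 2 completes the proof. ∎

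### 3.3 Privacy Analysis

**Theorem 3.** Algorithm 1 is $(\epsilon,\delta)$-DP over the infinite horizon.

*Proof.* Let adjacent databases give the vectors $p,p'$ on the edge where they differ. In the ideal system, the exchanged strings, stopping decisions and outputs are functions of the received signals alone. Only the probes of that edge therefore contribute to the log-likelihood ratio, which is
$$\sum_k\ln\frac{\Pi_{b_k(p)}(y_k)}{\Pi_{b_k(p')}(y_k)},$$
summed over the executed rounds.

Suppose all $y_k\in\mathcal Y$. By Step 4 and (P2), the terms before the last add up to at most $\epsilon-2\eta+2KL^{-3}$. By (P1), the last is at most $\eta$. The total is at most $\epsilon$, so the ideal system is $(\epsilon,Ke^{-2L})$-DP. By the coupling, the real system is $(\epsilon,CLe^{-2L})$-DP, and $CLe^{-2L}\le\delta$. ∎

Lemma 4 and Theorems 2 and 3 give the upper bounds of Theorem 1.

### 3.4 Lower Bound Analysis

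For the three cases of Theorem 1, let $\psi(L)$ be $C$, $C\ln^2L$ and $e^{C\sqrt{\ln L}}$, respectively.

**Theorem 4.** Under Assumptions 1 and 2, consider any admissible $(\epsilon,\delta)$-DP controller. Let $P_D^T$ be the law of the signals received up to time $T$. For all adjacent $D,D'$ and all $T$,
$$\mathrm{KL}(P_D^T\|P_{D'}^T)\le\psi(L)\,\frac{L+T}{L^2}.$$

*Proof.* Let the databases differ on the edge $\{1,2\}$. Feed the same received signals into the control laws for $D$ and for $D'$, and mark quantities belonging to $D'$ with a prime. Put
$$\Delta_i=x_i-x_i',\qquad \bar x_i=(x_i+x_i')/2 .$$
Then $\Delta_i=0$ for $i\notin\{1,2\}$, and $\Delta_i(t)$ depends only on what agent $i$ received before time $t$. The log-ratio of the conditional densities at time $t$ is
$$\lambda(t)=\sum_{(i,j)}\Big[\frac n2\ln\frac{v'_{ij}}{v_{ij}}+\alpha_{ij}\|y_{ij}-x_j\|^2+\frac{\Delta_j^\top(y_{ij}-\bar x_j)}{v'_{ij}}\Big],\tag{3}$$
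where $\alpha_{ij}=\frac12(1/v'_{ij}-1/v_{ij})$ and the sum runs over directed links.

Divide time into blocks of length $B$, a power of two in $(\beta L/2,\beta L]$. The small constant $\beta$ is chosen last, and the constants in Steps 1–4 do not depend on it. Fix one block. Norms of sequences without a subscript refer to this block.

*Step 1: passage to white noise.* Let $\Lambda$ be the log-likelihood ratio up to any fixed time. Privacy gives
$$P_D(\Lambda>2\epsilon)\le e^\epsilon P_{D'}(\Lambda>2\epsilon)+\delta\le e^{-\epsilon}P_D(\Lambda>2\epsilon)+\delta .$$
The same argument bounds $P_{D'}(\Lambda<-2\epsilon)$, which dominates $P_D(\Lambda<-2\epsilon)$. Hence $P_D(|\Lambda|>2\epsilon)\le C\delta$.

Let $F_0$ be the event that $|\sum_{t\in I}\lambda(t)|>4\epsilon$ for some interval $I$ of the block. Then $P_D(F_0)\le CLe^{-L}$. Apart from pasts of total probability at most $CLe^{-L/2}$, the conditional law $P$ of the block's signals satisfies $P(F_0)\le e^{-L/2}$. Fix such a past.

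Let $\gamma$ be the standard Gaussian law on the block's signals. The one-step densities $p$ of $P$ and $g$ of $\gamma$ satisfy $\int g^2/p\le C$ and $\int p^{1+1/\bar v}g^{-1/\bar v}\le C$. This holds because the means are bounded and the variances lie in $[1,\bar v]$. Iterated integration and Hölder's inequality give, for every event $F$,
$$\gamma(F)\le C^BP(F)^{1/2},\qquad P(F)\le C^B\gamma(F)^{1/(1+\bar v)}.\tag{4}$$
In particular, $\gamma(F_0)\le e^{-L/5}$ for small $\beta$.

Two Gaussian estimates will be used repeatedly:
$$\gamma(\|y\|^2>u)\le C^Be^{-u/4},\qquad \gamma\{y:y+w\in F\}\le e^{\rho^2/2}\gamma(F)^{1/2}\ \text{ if }\|w\|\le\rho .\tag{5}$$
The first is a Chernoff bound and the second follows from Cauchy–Schwarz. By conditioning, the second remains valid when $w$ is supported on one fixed group of coordinates and is a function of the others.

*Step 2: removal of the variance terms.* Shift the first coordinate of $y_{ij}(t)$ by $0$ and by $\pm\sqrt L/4$. By (3), the second difference of $\lambda(t)$ is $\alpha_{ij}(t)L/8$. If all three points avoid $F_0$, then $|\alpha_{ij}(t)|\le128\epsilon/L$. Also, $|\ln(v'_{ij}/v_{ij})|\le2\bar v|\alpha_{ij}|$.

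If this holds for all links and times, and $\|y\|^2\le L$, then the first two terms of (3) sum to $O(1)$ in absolute value over the block. By (5) and a union bound, there is a set $F_1$ with $\gamma(F_1)\le e^{-L/16}$ outside which, for every interval $I$ of the block,
$$|\Gamma_I(y)|\le C_1,\qquad \Gamma_I(y)=\sum_{t\in I}\sum_{(i,j)}\frac{\Delta_j^\top(y_{ij}-\bar x_j)}{v'_{ij}} .\tag{6}$$
From now on, $\rho=\sqrt L/10$.

*Step 3: three or more agents.* Label the agents so that agent 2 has a neighbour $3\ne1$. Let $\mathsf S_1$ add $\rho\Delta_1/\|\Delta_1\|$ to $y_{21}$, and let $\mathsf S_2$ add $\rho\Delta_2/\|\Delta_2\|$ to $y_{32}$, with $0/0=0$. The map $\mathsf S_1$ leaves $\Delta_1$ unchanged. The map $\mathsf S_2$ leaves both $\Delta_1$ and $\Delta_2$ unchanged.

By (5), for small $\beta$, all $y$ outside a set of $\gamma$-measure at most $e^{-cL}$ satisfy
$$\mathsf S_2y\notin F_1,\qquad \mathsf S_2\mathsf S_1y\notin F_1,\qquad \|y\|+A\sqrt B\le\frac{\rho}{2N\bar v}.$$
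Evaluate (6) on the whole block at these two shifted points. A shift along $\Delta_j$ contributes at least $\rho\|\Delta_j\|/\bar v$. By Cauchy–Schwarz, the remaining terms containing $\Delta_j$ total at most $\rho\|\Delta_j\|/(2\bar v)$ in absolute value. Therefore
$$C_1\ge\frac{\rho}{2\bar v}\big(\|\Delta_1(y)\|+\|\Delta_2(\mathsf S_1y)\|\big),\qquad C_1\ge\frac{\rho}{2\bar v}\big(\|\Delta_2(y)\|-\|\Delta_1(y)\|\big).$$
Thus $\|\Delta_1(y)\|^2+\|\Delta_2(y)\|^2\le C/L$.

*Step 4: two agents.* Write $y_1=y_{12}$, $y_2=y_{21}$, $a_1(y_1)=\Delta_1/r_2$ and $a_2(y_2)=\Delta_2/r_1$. Then
$$\Gamma_I=\sum_{t\in I}\big[\omega_2\,a_1^\top(y_2-\bar x_1)+\omega_1\,a_2^\top(y_1-\bar x_2)\big],$$
with weights $\omega_i(t)\in[1/V,1]$, where $V=1+4A^2\max(\sigma_{12},\sigma_{21})$.

Call $y_1$ *good* if its section of $F_1$ has Gaussian measure at most $e^{-L/32}$, and define good $y_2$ likewise. The values that are not good have measure at most $e^{-L/32}$. Let $G$ be a standard Gaussian sequence. By (5), for any fixed $w$ with $\|w\|\le\rho$, the point $G+w$ falls in a given set of measure at most $e^{-L/32}$ with probability less than $1/4$.

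Let $\phi(m)$ be the supremum of the lower medians of $\|a_i(G+w)\|_I$, over $i\in\{1,2\}$, intervals $I$ of length $m$ in the block, and fixed $w$ with $\|w\|\le\rho$. Put $s_m=(2\sqrt n+A)\sqrt m$, and take $\beta$ so small that $s_B\le\rho/(2V)$.

Fix a good $y_1$ and an interval $I$ of length $m$. Set $y_2=G+\rho a_1\mathbf 1_I/\|a_1\|_I$. The three events
$$(y_1,y_2)\notin F_1,\qquad \|a_2(y_2)\|_I\le\phi(m),\qquad \|G\|_I\le2\sqrt{nm}$$
fail with probabilities less than $1/4$, at most $1/2$, and at most $1/4$. They therefore hold together for some $G$, and (6) gives
$$(\rho/V-s_m)\,\|a_1(y_1)\|_I\le C_1+\big(\|y_1\|_I+A\sqrt m\big)\phi(m).\tag{7}$$
The same inequality holds with the agents exchanged.

For $I=\{t\}$, choose instead $G$ such that both $(y_1,G)$ and $(y_1,y_2)$ avoid $F_1$. The states at time $t$ agree at these two points, so the values of $\Gamma_I$ differ by $\omega_2\rho\|a_1(t)\|$. Hence $\|a_1(t)\|\le2VC_1/\rho$ for every good $y_1$. By symmetry, $\phi(1)\le2VC_1/\rho$.

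Next, split an interval $I$ of length $Mm\le B$ into $M$ equal pieces. Apply (7) to each piece and take the Euclidean norm over the pieces. With probability above $1/2$, the point $y_1=G+w$ is good and has $\|y_1\|_I\le\rho+2\sqrt{nMm}$. Consequently,
$$\phi(Mm)\le\frac{C_1\sqrt M+(\rho+s_{Mm})\phi(m)}{\rho/V-s_m}\le\frac{2VC_1\sqrt M}{\rho}+Ve^{3Vs_{Mm}/\rho}\phi(m).\tag{8}$$
The sum of $Vs_m/\rho$ over powers of two $m\le B$ is below $2$. The exponential factors in any iteration of (8) thus have product at most $e^6$.

If $V=1$, iterate with $M=2$ to obtain $\phi(B)\le C\ln L/\sqrt L$. In general, use at most $\lceil\sqrt{\log_2B}\rceil$ iterations, each with a power of two $M\le2^{\lceil\sqrt{\log_2B}\rceil}$. This gives $\phi(B)\le e^{C\sqrt{\ln L}}/\sqrt L$.

Finally, apply (7) to the whole block. Whenever $y_1,y_2$ are good and $\|y\|^2\le L$, it yields $\|\Delta_1\|^2+\|\Delta_2\|^2\le\psi(L)/L$.

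*Step 5: summation.* In every case, $\|\Delta_1\|^2+\|\Delta_2\|^2\le\psi(L)/L$ outside a set of $\gamma$-measure at most $e^{-cL}$. For small $\beta$, (4) makes this set exponentially unlikely under $P$ too. The left side is always at most $8A^2B$. Averaging over all pasts and enlarging the constant in $\psi$ gives
$$\mathbb E_D\big[\|\Delta_1\|^2+\|\Delta_2\|^2\big]\le\psi(L)/L .$$
Since $|v_{ij}-v'_{ij}|\le C(\|\Delta_1(t)\|+\|\Delta_2(t)\|)$, the one-step Gaussian divergence is at most $C(\|\Delta_1(t)\|^2+\|\Delta_2(t)\|^2)$. The chain rule over at most $1+T/B$ blocks proves the theorem. ∎

*Proof of the lower bounds in Theorem 1.* Take databases $D^\pm$ that agree except for $d_{12}=\pm R\mathbf 1$. They are joined by $\lceil2nR/\theta\rceil$ adjacent steps. Theorem 4 and Pinsker's inequality give
$$\mathrm{TV}(P^T_{D^+},P^T_{D^-})\le C\sqrt{\psi(L)(L+T)}/L .$$
The statistic $W=y_{21}(T)-y_{12}(T)$ has the same mean as $x_1(T)-x_2(T)$, and its second moment is bounded. By Cauchy–Schwarz, its means under $D^\pm$ differ by at most $C\sqrt{\mathrm{TV}}$. If the mean-square error at time $T$ is at most $\mu$ under both databases, these means differ by at least $2(\sqrt nR-\sqrt\mu)>0$. Hence $T\ge cL^2/\psi(L)-L$. ∎

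**Remark 1.** The same argument shows that, for $N\ge3$, the worst-case error at any time $T=o(L^2)$ is at least $nR^2-o(1)$. Up to such times, no admissible private controller is asymptotically better than gathering at the origin.

**Remark 2.** If an endpoint could sample the mechanism of Lemma 2 itself, a constant number of steps would suffice, with $\delta=0$. Without such randomness, but with an instantaneous noiseless broadcast for the strings in (P2), Algorithm 1 would take $O(L)$ steps. Theorem 4 shows that, for $N\ge3$, no coding over the links (1) avoids the second factor $L$.

**Remark 3.** The lower bounds rely on Assumption 2. They cover the law of Ma et al. (2026a) after projection onto the workspace, but not its unconstrained form. They also apply to an eavesdropper who sees more than the received signals, whereas Theorem 3 does not.

## 4. Conclusion

In a bounded workspace, against an eavesdropper on the received signals, Gaussian communication noise can approach the accuracy of the best $\epsilon$-DP mechanism. The cost is time. On every tree with at least three agents, a fixed nontrivial accuracy takes $\Theta(\ln^2(1/\delta))$ steps. Two agents can save a factor of order $(\ln\ln(1/\delta))^2$, and no more when the noise is independent of distance. For two agents with distance-dependent noise, the exponent $2$ is established, and the exact lower-order factor remains open.
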